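\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,algorithm,hyperref}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\gap}{\mathrm{NEGap}}
\newcommand{\reg}{\mathrm{reg}}
\newcommand{\Av}{\mathsf{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\re}{Re}

\title{Policy Optimization without a Slow Critic:\\ Doubly Exponential Complexity in Zero-Sum Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
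This paper determines how much optimistic gradient methods for two-player zero-sum Markov games depend on smooth value updates. We work in the framework of Zhang et al.\ (2022), where policies move with step size $\eta$ and values move with learning rate $\beta_t$. With eager value updates ($\beta_t=1$), we show that Optimistic Gradient Descent/Ascent (OGDA) takes $\eps^{-2^{\Theta(H)}}$ iterations in the worst case to find an $\eps$-approximate Nash equilibrium of a game with horizon $H$. The upper bound holds for the last iterate and is independent of the number of states. The lower bound holds for every iterate and every average of iterates, in games with two states and two actions per player. It also covers extragradient, higher-order optimism, the independent policy gradient versions of these methods, and $\lambda$-returns computed from a perfect critic. For general schedules, we show that a horizon of $O(\log\log T)$ suffices to keep the error at $\Omega(\min\{1,\beta_T/\eta\})$ for $T$ iterations. For the usual constant and polynomial schedules, OGDA matches this up to a factor $O(H^2)$. The hard games use a resonance cascade, in which each pair of layers converts an oscillation of size $\omega$ in the values into one of size about $\omega^{7/8}$.
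\end{abstract}

\section{Introduction}

Self-play in a Markov game typically alternates two steps. The players improve their policies against a value estimate, and the estimate is moved toward the value of the new policies. Zhang et al.~\cite{zhang22} organize such algorithms by the learning rate $\beta_t$ of the second step. Their rates for no-regret policy updates use \emph{smooth} value updates, $\beta_t\to0$. The simplest choice is the \emph{eager} update $\beta_t=1$, in which each player follows the true Q-function of the current policies and no critic is stored. They observe numerically that eager updates can slow learning, and leave the theory open.

The policy update in their experiment cycles even in a single matrix game. One could therefore hope that smoothing merely compensates for cycling. Optimistic Gradient Descent/Ascent (OGDA) does not cycle: its last iterate converges at rate $O(T^{-1/2})$ in every matrix game~\cite{coz22,gtg22}. Does such a method still need a slow critic, and if so, how slow?

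We answer both questions. Our results are the following.
\begin{itemize}
\item We prove that optimistic gradient methods with eager value updates need $\eps^{-2^{\Omega(H)}}$ iterations to find an $\eps$-approximate Nash equilibrium (Section~\ref{sec:lower}). The games have two states, two actions per player, and nearly uniform transitions. Neither averaging nor early stopping helps.
\item The same theorem covers every value learning rate, and is a converse to the guarantee of~\cite{zhang22}. Once $H\gtrsim\log\log T$, the worst-case error is at least of order $\min\{1,\beta_T/\eta\}$. The theorem also applies to independent policy gradient with optimism or extragradient steps, and to generalized advantage estimation (Section~\ref{sec:examples}).
\item We prove that the last iterate of OGDA with eager value updates converges at rate $T^{-\frac12(2/3)^{H-1}}$, with no regularization and no condition number (Section~\ref{sec:upper}). Its iteration complexity is therefore $\eps^{-2^{\Theta(H)}}$.
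\item We locate the transition between the two regimes up to a factor $O(H^2)$ (Section~\ref{sec:threshold}). A constant rate $\beta\asymp\eta\eps/H^2$ gives polynomial complexity, while any $\beta\gtrsim\eta\eps$ gives doubly exponential complexity.
\end{itemize}

\subsection{Related work}

\paragraph{Policy optimization for zero-sum Markov games}
Wei et al.~\cite{wei21} analyze OGDA with a smooth critic, and suggest that eager updates could destabilize learning. Zhang et al.~\cite{zhang22} and Yang and Ma~\cite{yang23} obtain $\widetilde O(1/T)$ rates for optimistic Follow-The-Regularized-Leader with smooth value updates. Other polynomial guarantees use entropy regularization~\cite{cen23} or give the two players different timescales~\cite{dfg20}. The closest result for eager updates that we know is due to Yorulmaz et al.~\cite{yab26}. They use a different power of $T$ as the step size in each layer, and obtain the rate $O(T^{-3/(3H+1)})$ for the mixture of the iterates, even in general-sum games. We use a single step size for all players and layers.

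\paragraph{Last iterates in matrix games}
The $T^{-1/2}$ rate of OGDA is proved in~\cite{coz22,gtg22}, and slowly rotating games show that it is tight~\cite{gpd20}. Our upper bound uses the potential function of~\cite{coz22,gtg22}, and the last layer of our hard game is a slow rotation. Optimistic multiplicative weights has no uniform last-iterate rate even in $2\times2$ games~\cite{cai24,cai25}. In all these examples the average iterate converges quickly.

\paragraph{Oscillation and slow convergence}
Payoffs that vary periodically can make learning diverge~\cite{feng23}, in particular through resonance~\cite{faa25}. Those works impose the variation from outside, whereas our games are fixed and the learners generate it. The idea that oscillations in different layers can correlate and create a bias comes from the numerical example of~\cite{zhang22}. Li et al.~\cite{li23} prove a lower bound doubly exponential in the effective horizon for softmax policy gradient with one agent. Its cause is vanishing gradients, which play no role here.

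\section{Preliminaries}

A two-player zero-sum Markov game has horizon $H$, $S$ states, $A$ actions for the max-player and $B\le A$ actions for the min-player. Its rewards are $r_h(s,a,b)\in[0,1]$, its transitions are $\mathbb P_h(\cdot|s,a,b)$, and its initial state is $s_1$.

\paragraph{Values \& Nash equilibrium}
For policies $(\mu,\nu)$, let $V_h^{\mu,\nu}$ and $Q_h^{\mu,\nu}$ be the expected total rewards from step $h$ on. Let $V_h^\star$ and $Q_h^\star$ be the corresponding minimax values. The pair $(\mu,\nu)$ is an $\eps$-approximate Nash equilibrium if
\[
\gap(\mu,\nu):=\sup_{\mu'}V_1^{\mu',\nu}(s_1)-\inf_{\nu'}V_1^{\mu,\nu'}(s_1)\le\eps .
\]

\paragraph{Additional notation}
We write $\cZ=\Delta_A\times\Delta_B$, $\Pi$ for the Euclidean projection onto $\cZ$, and $\|\cdot\|$ for the Euclidean norm. The diameter of $\cZ$ is at most $2$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry. Given rates $\beta_t\in(0,1]$ with $\beta_1=1$, define
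\[
\beta_t^j=\beta_j\prod_{l=j+1}^t(1-\beta_l),\qquad (\Av w)_t=\sum_{j=1}^t\beta_t^jw_j .
\]
The weights sum to one, and $(\Av w)_t=(1-\beta_t)(\Av w)_{t-1}+\beta_tw_t$.

\section{A doubly exponential lower bound}\label{sec:lower}

Algorithm~\ref{alg} combines the value update of~\cite{zhang22} with an optimistic projected gradient step at each state.

\begin{algorithm}[h]
\caption{Optimistic gradient policy optimization}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Require:} step size $\eta>0$; rates $\beta_t\in(0,1]$ with $\beta_1=1$; a prediction rule.
\STATE \textbf{Initialize:} $\tilde z_h^1(s)\in\cZ$ is the pair of uniform distributions, for all $(h,s)$.
\FOR{$t=1,\dots,T$}
\STATE \textbf{Policy update:} $z_h^t(s)=(\mu_h^t(\cdot|s),\nu_h^t(\cdot|s))\leftarrow\Pi\big(\tilde z_h^t(s)-M_h^t(s)\big)$ for all $(h,s)$.
\STATE \textbf{Value update:} with $W_{H+1}^t=0$, for $h=H,\dots,1$,
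\[
Q_h^t\leftarrow(1-\beta_t)Q_h^{t-1}+\beta_t\big(r_h+\mathbb P_hW_{h+1}^t\big),\qquad W_h^t(s)\leftarrow\big[(\mu_h^t)^\top Q_h^t\nu_h^t\big](s).
\]
\STATE \textbf{Gradient step:} $g_h^t(s)\leftarrow\eta\big(-Q_h^t\nu_h^t,\,(Q_h^t)^\top\mu_h^t\big)(s)$ and $\tilde z_h^{t+1}(s)\leftarrow\Pi\big(\tilde z_h^t(s)-g_h^t(s)\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Prediction rules}
We allow two kinds of prediction vector $M_h^t(s)$.
\begin{enumerate}
\item \emph{Linear optimism:} $M^t=\sum_{j=1}^Km_jg^{t-j}$, for fixed real coefficients with $m:=\sum_jm_j>1/2$. Here $g^j=0$ for $j\le0$. OGDA is the case $M^t=g^{t-1}$. Extrapolations of any fixed order, such as $2g^{t-1}-g^{t-2}$, are included.
\item \emph{Extragradient:} $M^t$ is the vector $g^t$ that iteration $t$ would produce if every state played $\tilde z^t$. The trial value update is then discarded. In this case we put $m=1$.
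\end{enumerate}
With linear optimism, Algorithm~\ref{alg} is an instance of~\cite[Algorithm 1]{zhang22}.

\subsection{Main result}

\begin{theorem}[Lower bound]\label{thm:lower}
Fix a prediction rule and $\chi\in(0,1]$. There is $c>0$, depending only on these, for which the following holds. Let $H\ge3$, $\eta>0$, $\beta\in(0,1]$ and $0<\eps\le c\min\{1,\beta/\eta\}$. Then there is a game with horizon $H$, with $S=A=B=2$, and with all transition probabilities in $[\frac{1-\chi}2,\frac{1+\chi}2]$, that has this property. If
\begin{equation}\label{eq:lower}
T\le\frac1\beta\left(\frac{2c\beta}{\eta\eps}\right)^{(8/7)^{\lfloor(H-3)/2\rfloor}}
\end{equation}
and Algorithm~\ref{alg} is run with any rates satisfying $\beta_t\ge\beta$ for $t\le T$, then
\[
\gap(\mu,\nu)\ge\eps\quad\text{whenever}\quad\mu_1(\cdot|s_1)\in\operatorname{conv}\{\mu_1^t(\cdot|s_1):t\le T\}.
\]
\end{theorem}

The conclusion covers the last iterate, the best iterate, all state-wise averages, and all mixtures of iterates. The base in~\eqref{eq:lower} is at least $2$. Hence eager updates with any $\eta\le1$ need $2^{2^{\Omega(H)}}$ iterations even for a constant accuracy. More generally, for every $T$ and every schedule, some game with $H=O(\log\log T)$ keeps the error above $c\min\{1,\min_{t\le T}\beta_t/\eta\}$.

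\paragraph{Proof overview}
Take $\beta=1$ and measure payoffs in units of $1/\eta$. We view a layer as a device that receives the sequence of values of the next layer and outputs its own. A matching pennies game with stakes $\psi$ rotates at frequency $\psi$, and its value oscillates with amplitude of order $\psi$. Optimism damps the rotation, but only at rate $\psi^2$. An input of size $\psi^2$ at the right frequency therefore keeps it going.

It remains to produce that frequency from a much slower oscillation, of frequency and amplitude $\omega$. We feed the slow oscillation to a player whose policy repeatedly hits the boundary of the simplex. Each hit leaves a corner in the value, so its $k$-th harmonic has size $\omega/k^2$. For $k\approx\omega^{-1/8}$ this is enough to drive a rotation at frequency $k\omega$. Two layers thus turn $\omega$ into $\omega^{7/8}$, in the manner of a radio frequency multiplier. Repeating this raises an extremely small, long-lived oscillation to size $\eps$. Two more layers convert the oscillation into a bias, and the bias into a wrong first move. The full proof is in Appendix~\ref{app:lower}.

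\subsection{Examples}\label{sec:examples}

The construction also applies to two algorithms that are not written in the form of Algorithm~\ref{alg}. Both claims are proved in Appendix~\ref{app:examples}.

\begin{example}[Independent policy gradient]\label{ex:pg}
Let the initial state be uniform. Suppose the players run OGDA, extragradient, or any prediction rule above directly on the objective $\mathbb E_{s_1}V_1^{\mu,\nu}(s_1)$, with direct parameterization and step size $2\eta$. Then the lower bound holds with $\beta=1$, for all iterates and their averages. Exploration is not the obstacle, since every policy visits every state with probability at least $(1-\chi)/2$ at every step.
\end{example}

\begin{example}[Generalized advantage estimation]\label{ex:gae}
Practical methods such as MAPPO~\cite{yu22} update the policy with $\lambda$-returns~\cite{gae16}. Give such a method the perfect critic $V^\star$, so that in expectation it uses
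\[
Q_h^t=r_h+\mathbb P_h\big[(1-\lambda)V_{h+1}^\star+\lambda W_{h+1}^t\big].
\]
For $\lambda=0$, every state faces a fixed matrix game and OGDA has polynomial complexity. For every $\lambda\in(0,1]$, the lower bound holds with $\beta=\chi=1$ and with $c$ depending on $\lambda$.
\end{example}

\section{Convergence of OGDA with eager value updates}\label{sec:upper}

We next show that the doubly exponential form of Theorem~\ref{thm:lower} is the truth.

\begin{theorem}[Last-iterate convergence without a critic]\label{thm:eager}
Run Algorithm~\ref{alg} with the OGDA rule, $\beta_t=1$ and $\eta\le1/(4AH)$. There is an absolute constant $C$ such that, in every game and for every $\eps\in(0,1]$,
\[
\gap(\mu^t,\nu^t)\le\eps\qquad\text{for all}\quad t\ge\left(\frac{CH\sqrt A}{\eta\eps}\right)^{2(3/2)^{H-1}}.
\]
\end{theorem}

For $H=1$ this is the known $T^{-1/2}$ rate. Combining the two theorems gives the following.

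\begin{corollary}[Iteration complexity of eager OGDA]
Let $A=B=2$, $H\ge3$ and $\eta\le1/(8H)$, and let $\eps$ be below a small absolute constant. The worst-case number of iterations that eager OGDA needs to reach $\gap\le\eps$ is $(1/(\eta\eps))^{2^{\Theta(H)}}$. This holds both for the last iterate and for the best average of iterates. For $\eta=1/(8H)$ it equals $\eps^{-2^{\Theta(H)}}$.
\end{corollary}

\paragraph{Proof overview}
We track how fast the values move, and never compare them with $Q^\star$. At one state, the speed of OGDA can grow only through changes in the payoff matrix, and it falls whenever the trajectory turns. A trajectory in a bounded set has to turn. This shows that payoffs changing by $\sigma^3$ per iteration allow a speed of at most $O(\sigma)$. The value of the state then changes by only $O(\sigma^2)$ per iteration, even on the boundary of the simplex. Each layer therefore costs a power $2/3$. The proof is in Appendix~\ref{app:eager}.

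\subsection{How smooth the value update must be}\label{sec:threshold}

The last result shows that the dependence on $\beta/\eta$ in Theorem~\ref{thm:lower} is also correct. Its proof (Appendix~\ref{app:smooth}) adapts the arguments of~\cite{zhang22,yang23} to OGDA and to general schedules.

\begin{theorem}[Smooth value updates]\label{thm:smooth}
Run Algorithm~\ref{alg} with the OGDA rule, non-increasing $\beta_t$, and $\eta\le1/(7AH^{3/2})$. Let $(\hat\mu^T,\hat\nu^T)$ be the state-wise average of the iterates with weights $\beta_T^t$. Then, for an absolute constant $C$,
\[
\gap(\hat\mu^T,\hat\nu^T)\le\frac{CH^2}\eta\Big(\beta_{\lceil T/2\rceil}+H\ee^{-\beta_TT/(2H)}\Big).
\]
\end{theorem}

Suppose $\beta_t=\beta$ for $t\ge2$. If $\beta$ is a small multiple of $\eta\eps/H^2$, then $\widetilde O(H^3/(\eta\eps))$ iterations suffice. If $\eps\le c$ and $\beta\ge\eta\eps/c$, then $2^{2^{\Omega(H)}}$ iterations are necessary. For $\beta_t=t^{-p}$ with $0<p<1$, the worst-case error on two-action games with a suitable horizon $H=\Theta(\log\log T)$ is $\min\{1,T^{-p}/\eta\}$, up to powers of $\log\log T$. In this regime the value learning rate determines the convergence rate.

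\section{Conclusion}

Optimistic gradient play converges in finite-horizon zero-sum Markov games without a critic, but its worst-case complexity is doubly exponential in the horizon. To make it polynomial, the values must move more slowly than the policies by a factor of order $\eps$.

Several questions remain. The exponent grows per layer by a factor between $\sqrt{8/7}$ and $3/2$, and we do not know its exact value. Our hard games are tuned to a constant step size shared by all layers, and the constant $c$ is very small, so the bounds do not describe typical instances. Finally, we treat Euclidean updates only, and make no claim about entropy-based updates such as natural policy gradient.

\appendix

\section{Technical tools}

In the appendices, the iteration index of a sequence is often written as a subscript.

\begin{lemma}[Properties of $\Av$]\label{lem:avg}
\leavevmode
\begin{enumerate}
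\item[(a)] Suppose $\beta_l\ge\beta$ for $l\le t$. Then $\sum_{j\le t-n}\beta_t^j\le(1-\beta)^n$. If moreover $|w_j-p_j|\le e$ and $|p_{j+1}-p_j|\le L$ up to time $t$, then $|(\Av w)_t-p_t|\le e+L/\beta$.
\item[(b)] Suppose $\beta_t$ is non-increasing and $\Theta_j\in[0,C]$. Then $\sum_{j\le t}\beta_t^j(\Theta_j-\Theta_{j+1})\le C\sum_{j\le t}\beta_t^j\beta_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $n<t$ the sum equals $\prod_{l=t-n+1}^t(1-\beta_l)$, and otherwise it is empty. Summing over $n\ge1$ gives $\sum_j\beta_t^j(t-j)\le1/\beta$, which implies the second claim.

(b) Put $\beta_t^0=0$. Monotonicity and $\beta_1=1$ give $\beta_t^{j-1}\ge(1-\beta_j)\beta_t^j$. Summation by parts bounds the left side by $\sum_j(\beta_t^j-\beta_t^{j-1})\Theta_j$.
\end{proof}

The next lemma describes a periodic motion that is stopped by a wall. For $R\in[3/4,5/4]$ define the $2\pi$-periodic functions
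\[
\phi_R(\theta)=R\cos\theta-\tfrac12,\qquad D_R(\theta)=\max_{\theta'\le\theta}\int_{\theta'}^\theta\phi_R,\qquad G_R=\phi_RD_R .
\]
The maximum is attained with $\theta-\theta'\le5$. Hence $D_R$ and $G_R$ are bounded and Lipschitz in $(R,\theta)$.

\begin{lemma}[High harmonics]\label{lem:fourier}
There are smooth functions $J>0$ and $\vartheta$ on $[3/4,5/4]$ such that, uniformly in $R$ and in integers $k\ge1$,
\[
\frac1{2\pi}\int_0^{2\pi}G_R(\theta)\ee^{-\ii k\theta}\,d\theta=\frac{J(R)}{k^2}\,\ee^{-\ii k\vartheta(R)}+O(k^{-3}).
\]
\end{lemma}

\begin{proof}
Let $\theta_0=\arccos(1/(2R))$ and $P(\theta)=\int_{-\theta_0}^\theta\phi_R$. The local minima of $P$ are at $-\theta_0+2\pi j$ and have values $-\pi j$. Hence $D_R=\max\{P,0\}$ on $[-\theta_0,2\pi-\theta_0]$. On this period $P$ increases up to $\theta_0$ and then decreases to $-\pi$. So it has a unique zero $\vartheta\in(\theta_0,2\pi-\theta_0)$, and $P'(\vartheta)<0$. By the implicit function theorem, $\vartheta$ is smooth in $R$.

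Thus $G_R=PP'$ on $[-\theta_0,\vartheta]$, and $G_R=0$ on the rest of the period. The function $PP'$ vanishes at both endpoints. Its derivative is $0$ at $-\theta_0$ and $P'(\vartheta)^2$ at $\vartheta$. Three integrations by parts give the claim with $J=P'(\vartheta)^2/(2\pi)$.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

Fix $T$ and a schedule with $\beta_t\ge\beta$ for $t\le T$. All statements concern times $t\le T$, and we write $\bar w=\Av w$. Constants, including those in $O(\cdot)$, depend only on $\chi$ and the prediction rule. To a frequency $\omega$ we associate $\rho=\omega/\beta\ge\omega$. We only use frequencies with $\rho\le\rho_*$, where $\rho_*\le1/2$ is a sufficiently small constant. The $O(\cdot)$ constants do not depend on $\rho_*$.

\subsection{Games with two mirrored states}

The states are $+$ and $-$, the initial state is $+$, and the actions are $\pm1$. We identify mixed actions with their means $x,y\in[-1,1]$. A \emph{layer} is a pair of functions $f,\kappa$ on $[-1,1]^2$, each affine in $x$ and affine in $y$. We require that $|\kappa|\le\chi$ and that the matrix game $f$ has value $0$. Layers $(f_h,\kappa_h)$ with $|f_h|\le\eta$ define a game by
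\begin{align*}
r_h(+,a,b)&=\frac12+\frac{f_h(a,b)}{2\eta},&\mathbb P_h(+|+,a,b)&=\frac{1+\kappa_h(a,b)}2,\\
r_h(-,a,b)&=\frac12-\frac{f_h(b,a)}{2\eta},&\mathbb P_h(-|-,a,b)&=\frac{1+\kappa_h(b,a)}2 .
\end{align*}
Backward induction gives $V_h^\star(\pm)=(H-h+1)/2$.

Call $w_{h,t}=2\eta\,(W_h^t(+)-V_h^\star(+))$ the \emph{output} of layer $h$. State $-$ is state $+$ with the players exchanged. By induction on $t$, and backward on $h$, the algorithm plays $(y,x)$ at $-$ when it plays $(x,y)$ at $+$, and $2\eta\,(W_h^t(-)-V_h^\star(-))=-w_{h,t}$. The same symmetry holds in extragradient trials. It therefore suffices to follow state $+$.

After centering and multiplying by $2\eta$, the payoff at state $+$ is
\[
q_t(x,y)=f_h(x,y)+\kappa_h(x,y)\,\bar w_{h+1,t},\qquad\text{and}\qquad w_{h,t}=q_t(x_t,y_t).
\]
We specify each layer by writing down $q_t$. The \emph{drift} of $x$ is $\gamma_t=\partial_xq_t(x_t,y_t)$, and the algorithm reads
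\begin{equation}\label{eq:scalar}
\tilde x_1=0,\qquad x_t=\clip(\tilde x_t+\hat\gamma_t),\qquad\tilde x_{t+1}=\clip(\tilde x_t+\gamma_t).
\end{equation}
Here $\clip$ projects onto $[-1,1]$, and $\hat\gamma_t$ is either $\sum_jm_j\gamma_{t-j}$ or the trial drift. The same equations hold for $y$, with drift $-\partial_yq_t$. Both actual and trial outputs of layer $h$ are bounded in absolute value by $\sum_{h'\ge h}\|f_{h'}\|_\infty$.

\begin{definition}[Tone]
A stack of layers \emph{emits an $\omega$-tone} if $\sum_h\|f_h\|_\infty\le2\omega$ and there are complex numbers $u_t$ such that the output $w_t$ of its first layer satisfies
\[
\Big|w_t-\frac\omega{64}\re\big(u_t\ee^{\ii\omega t}\big)\Big|\le\omega\rho^{1/2},\qquad\big||u_t|-1\big|\le\rho^{1/10},\qquad|u_{t+1}-u_t|\le\omega^2 .
\]
\end{definition}

For a tone we write $u_t=R_t\ee^{\ii\varphi_t}$ and $\theta_t=\omega t+\varphi_t$, choosing the phases so that $R_t$ and $\varphi_t$ change by $O(\omega^2)$ per iteration. The phase may wander over long periods. This freedom keeps timing errors from accumulating across layers.

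\begin{lemma}[Source]\label{lem:source}
If $T\le1/\omega$, a single last layer emits an $\omega$-tone.
\end{lemma}

\begin{proof}
Let $\psi=\omega/2$, $X=x+1/4$, $Y=y$, and $q_t=\psi XY$. In the coordinate $Z=X-\ii Y$ the drift is $\ii\psi Z$, and $XY=\frac12\re(\ii Z^2)$. Until clipping occurs, $Z_t=\tilde Z_t+O(\omega)$ and $\tilde Z_{t+1}=\ee^{\ii\psi}\tilde Z_t+O(\omega^2)$. Hence $Z_t$ and $\tilde Z_t$ equal $\frac14\ee^{\ii\psi(t-1)}+O(\omega)$ for $t\le T$, and clipping never occurs. The definition holds with $u_t=\ii\ee^{-\ii\omega}$.
\end{proof}

\subsection{Raising the frequency and the amplitude}

Given an $\omega$-tone $w$, put $\alpha=\chi/128$ and
\begin{equation}\label{eq:drive}
\gamma_t=\frac\chi2\Big(\bar w_t-\frac\omega{128}\Big)=\alpha\omega\big(\phi_{R_t}(\theta_t)+O(\rho^{1/2})\big).
\end{equation}
The second equality follows from Lemma~\ref{lem:avg}(a), because the main term of a tone changes by $O(\omega^2)$ per iteration. For any interval $I$ of times, summation by parts gives $\omega|\sum_{t\in I}u_t\ee^{\ii\omega t}|\le3+2\omega^2|I|$. Therefore
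\begin{equation}\label{eq:sums}
\sum_{t\in I}\gamma_t\le\alpha\big(3-\omega|I|/4\big).
\end{equation}

\begin{lemma}[Wall layer]\label{lem:wall}
Place the layer $q_t=(1+x)\gamma_t$ in front of a stack that emits an $\omega$-tone. Its output $v_t$ is $O(\omega)$. For some constant $C$ and all $t\ge C/\omega$,
\[
\bar v_t=\alpha^2\omega\big(G_{R_t}(\theta_t)+O(\rho^{1/2})\big).
\]
\end{lemma}

\begin{proof}
This is a valid layer: $\kappa=\chi(1+x)/2$, and $f=-\chi\omega(1+x)/256$ has value $0$. Let $\tilde d_t=1+\tilde x_t$. As long as the upper end of $[-1,1]$ is not reached, \eqref{eq:scalar} is Lindley's recursion $\tilde d_{t+1}=\max\{0,\tilde d_t+\gamma_t\}$. Its solution is
\[
\tilde d_t=\max\Big\{1+\sum_{l=1}^{t-1}\gamma_l,\ \max_{2\le j\le t}\sum_{l=j}^{t-1}\gamma_l\Big\}.
\]
By~\eqref{eq:sums}, $\tilde d_t\le1+3\alpha<2$, so the upper end is never reached. Also by~\eqref{eq:sums}, the first term is negative for $t\ge C/\omega$, and only indices with $t-j\le12/\omega$ matter in the second.

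Over these indices $u_l$ changes by $O(\omega)$. Replacing the sums by integrals gives
\[
\tilde d_t=\alpha D_{R_t}(\theta_t)+O(\rho^{1/2})\qquad(t\ge C/\omega).
\]
Since $\hat\gamma_t=O(\omega)$, at all times $v_t=p_t+O(\omega\rho^{1/2})$, where $p_t=\alpha\omega\,\phi_{R_t}(\theta_t)\,\tilde d_t$. The sequence $p_t$ changes by $O(\omega^2)$ per iteration. Lemma~\ref{lem:avg}(a) gives $\bar v_t=p_t+O(\omega\rho^{1/2})$.
\end{proof}

\begin{lemma}[Amplification]\label{lem:amp}
Let $\rho'=\omega'/\beta\le\rho_*$, $k=\lceil(\rho')^{-1/7}\rceil$, and $\omega=\omega'/(2k)$. A stack that emits an $\omega$-tone can be extended by two layers to a stack that emits an $\omega'$-tone.
\end{lemma}

\begin{proof}
We will use
\begin{equation}\label{eq:scales}
\rho'\ge k^{-7},\qquad\omega\le\rho=O(k^{-8}).
\end{equation}
The integer $k$ is as large as we wish when $\rho_*$ is small.

\textbf{The two layers.}
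First add the wall layer, with output $v_t$. Define
\[
\psi=k\omega,\qquad\Gamma=(m-\tfrac12)\psi^2,\qquad\kappa_0=\frac{\Gamma k^2}{4\alpha^2J(1)\,\omega},\qquad\tau_t=\frac{J(R_t)}{4J(1)}\,\ee^{\ii k(\varphi_t-\vartheta(R_t))}.
\]
Then $\kappa_0=O(k^4\omega)=O(k^{-4})$ and
\begin{equation}\label{eq:tau}
|\tau_t|=\tfrac14+O(\rho^{1/10}),\qquad|\tau_{t+1}-\tau_t|=O(k\omega^2)=O(\Gamma/k).
\end{equation}
In front of the wall layer, add
\[
q_t=\psi XY+\kappa_0X\bar v_t,\qquad X=x-x^\star,\quad Y=y-y^\star .
\]
With $Z=X-\ii Y$, choose $(x^\star,y^\star)$ so that the uniform initialization is $\tilde Z_1=\tau_1\ee^{\ii\psi}$. Then $|x^\star|,|y^\star|\le0.3$. So $f=\psi XY$ has value $0$, $|f|\le\omega'$, and $|\kappa_0X|\le\chi$. The new stack has $\sum_h\|f_h\|_\infty\le3\omega+\omega'\le2\omega'$.

\textbf{Reduction to a scalar filter.}
We work up to the first time at which $|\tilde Z_t|>1/2$, if there is one. No clipping occurs before that time. The drift of $Z$ is $\ii\psi Z_t+\kappa_0\bar v_t$. Its second term is $O(\kappa_0\omega)=O(k^2\psi^2)$, also in trials, so the iterates move by $O(\psi)$ per iteration. The predicted drift is therefore $\ii m\psi\tilde Z_t+O(k^2\psi^2)$, except in the first $O(1)$ iterations, where it is $O(\psi)$. Substituting into~\eqref{eq:scalar},
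\[
\tilde Z_{t+1}=(1+\ii\psi-m\psi^2)\tilde Z_t+\kappa_0\bar v_t+O(k^2\psi^3),
\]
with an error $O(\psi^2)$ in the exceptional iterations. Note that $1+\ii\psi-m\psi^2=\ee^{\ii\psi}(1-\Gamma)+O(\psi^3)$. Hence $\zeta_t=\tilde Z_t\ee^{-\ii\psi t}$ satisfies
\[
\zeta_1=\tau_1,\qquad\zeta_{t+1}=(1-\Gamma)\zeta_t+\Gamma\xi_t,
\]
where $\xi_t=O(k^2)$ at all times. For $t\ge C/\omega$, Lemma~\ref{lem:wall} gives
\[
\xi_t=\frac{k^2}{4J(1)}\,G_{R_t}(\omega t+\varphi_t)\,\ee^{-\ii k\omega t}+O(k^2\rho^{1/2}+k^2\psi).
\]

\textbf{Averaging over one period.}
Let $I$ consist of $\lfloor2\pi/\omega\rfloor$ consecutive times, all at least $C/\omega$. Freezing $(R_t,\varphi_t)$ on $I$ changes $\xi_t$ and $\tau_t$ by $O(k^2\omega)$. Replacing the average of $\xi_t$ over $I$ by an integral over one period costs $O(k^3\omega)$. By Lemma~\ref{lem:fourier} and~\eqref{eq:scales},
\[
\frac1{|I|}\sum_{t\in I}(\xi_t-\tau_t)=O\big(k^{-1}+k^2\rho^{1/2}+k^3\omega\big)=O(1/k).
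\]
Split time into an initial segment of length $O(1/\omega)$, consecutive blocks of this kind, and one incomplete block. Let $e_t$ be the above average on each complete block, and $0$ elsewhere. Let $\Xi_t=\sum_{j<t}(\xi_j-\tau_j-e_j)$. Complete blocks contribute zero to this sum, so
\[
\xi_t=\tau_t+e_t+\Xi_{t+1}-\Xi_t,\qquad e_t=O(1/k),\qquad\Xi_t=O(k^2/\omega).
\]

Define $\zeta^\circ_1=\tau_1$ and $\zeta^\circ_{t+1}=(1-\Gamma)\zeta^\circ_t+\Gamma(\tau_t+e_t)$. Summation by parts gives
\[
|\zeta_t-\zeta_t^\circ|=\Gamma\,\Big|\sum_{j<t}(1-\Gamma)^{t-1-j}(\Xi_{j+1}-\Xi_j)\Big|\le2\Gamma\max_j|\Xi_j|=O(k^{-4}).
\]
By~\eqref{eq:tau}, $|\zeta^\circ_{t+1}-\tau_{t+1}|\le(1-\Gamma)|\zeta^\circ_t-\tau_t|+O(\Gamma/k)$. Consequently
\[
|\zeta_t^\circ-\tau_t|=O(1/k),\qquad|\zeta^\circ_{t+1}-\zeta^\circ_t|=O(\Gamma/k).
\]
In particular $|\tilde Z_t|\le1/3$ up to and including the supposed first time with $|\tilde Z_t|>1/2$. So there is no such time, and these estimates hold for all $t\le T$.

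\textbf{The output is a tone.}
We have $Z_t=\zeta_t^\circ\ee^{\ii\psi t}+O(k^{-4})$ and $\omega'=2\psi$. With $u'_t=16\,\ii\,(\zeta^\circ_t)^2$, the output is
\[
\frac\psi2\re(\ii Z_t^2)+O(\kappa_0\omega)=\frac{\omega'}{64}\re\big(u_t'\ee^{\ii\omega't}\big)+O(\omega'k^{-4}).
\]
Moreover $\big||u'_t|-1\big|=O(\rho^{1/10}+1/k)=O(k^{-0.8})$ and $|u'_{t+1}-u'_t|=O((\omega')^2/k)$. By~\eqref{eq:scales}, the three tolerances of an $\omega'$-tone are at least $\omega'k^{-3.5}$, $k^{-0.7}$ and $(\omega')^2$. Each of our bounds is smaller by a positive power of $k$, which absorbs the constants. Thus the lemma can be iterated with the same $\rho_*$.
\end{proof}

\subsection{From oscillation to bias}

\begin{lemma}[Bias layer]\label{lem:bias}
There are constants $c_1\in(0,1]$ and $C_1\ge1$ with the following property. A stack that emits an $\omega$-tone can be extended by one layer, with $|f|\le\omega$, whose output $v_t$ satisfies
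\[
\sum_{t\in I}\bar v_t\ge c_1\omega|I|-C_1\qquad\text{for every interval }I.
\]
\end{lemma}

\begin{proof}
Let $d=1+x$, $d'=1+y$ and $\sigma=\alpha\omega/100$. With $\gamma_t$ from~\eqref{eq:drive}, take
\[
q_t=\gamma_t(d-d')-\sigma dd' .
\]
Then $|\kappa|\le\chi$ and $|f|\le\omega$. The game $f$ has the saddle point $d=d'=0$, with value $0$. The drifts of $d$ and $d'$ are $\gamma_t^x=\gamma_t-\sigma d'_t$ and $\gamma_t^y=\gamma_t+\sigma d_t$. By~\eqref{eq:sums}, their sums over any interval are at most $3\alpha$. As in Lemma~\ref{lem:wall}, $\tilde d_t$ and $\tilde d_t'$ are clipped only at $0$.

Both drifts are $O(\omega)$, and $d_t=\tilde d_t+O(\omega)$. It follows that
\[
d_t\gamma_t^x=\tfrac12\big(\tilde d_{t+1}^{\,2}-\tilde d_t^{\,2}\big)+O(\omega^2).
\]
This is immediate when there is no clipping. When there is clipping, $\tilde d_t=O(\omega)$ and every term is $O(\omega^2)$. The same identity holds for $d'$. Since $v_t=d_t\gamma_t^x-d_t'\gamma_t^y+\sigma d_td_t'$, telescoping gives
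\begin{equation}\label{eq:bias}
\sum_{t\in I}v_t=\sigma\sum_{t\in I}d_td_t'+O(1+\omega^2|I|).
\end{equation}

The product $d_td_t'$ is never negative. The phase $\theta_t$ advances by $\omega+O(\omega^2)$ per iteration. While it lies in $[-\pi/6,\pi/6]$ modulo $2\pi$, both drifts are at least $\alpha\omega/4$. So after the first period, $d_t,d_t'\ge\alpha/10$ whenever the phase lies in $[0,\pi/6]$. These times make up a constant fraction of each period. For small $\rho_*$, \eqref{eq:bias} therefore yields $\sum_{t\in I}v_t\ge2c_1\omega|I|-C_1$.

Finally, $v_t$ is within $O(\omega\rho^{1/2})$ of $\alpha\omega\,\phi_{R_t}(\theta_t)(\tilde d_t-\tilde d_t')-\sigma\tilde d_t\tilde d_t'$, which changes by $O(\omega^2)$ per iteration. Lemma~\ref{lem:avg}(a) gives $|\bar v_t-v_t|=O(\omega\rho^{1/2})\le c_1\omega$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\chi'=\min\{\chi/2,1/(4C_1)\}$, $C_0=4/(\chi'c_1)$, $c=\rho_*/C_0$ and $n=\lfloor(H-3)/2\rfloor$. Put $\omega_0=C_0\eta\eps$. The assumption on $\eps$ gives $\omega_0\le\eta$ and $\rho_0:=\omega_0/\beta\le\rho_*$. Define
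\[
\omega_{j+1}=\frac{\omega_j}{2\lceil\rho_j^{-1/7}\rceil},\qquad\rho_{j+1}=\frac{\omega_{j+1}}\beta\le\rho_j^{8/7}.
\]
Since $1/\rho_0\ge2c\beta/(\eta\eps)$, condition~\eqref{eq:lower} implies $T\le1/\omega_n$.

Start from the source of frequency $\omega_n$ in Lemma~\ref{lem:source}. Apply Lemma~\ref{lem:amp} $n$ times to obtain an $\omega_0$-tone, and add the layer of Lemma~\ref{lem:bias}, with output $v_t$. As the first layer of the game, take
\[
q_t=\chi'(1+x)(\bar v_t-c_1\omega_0).
\]
This uses $2n+3$ layers. If $H$ is even, append a last layer with $f=\kappa=0$. All layers have $|f|\le\omega_0\le\eta$, so the rewards lie in $[0,1]$.

The game does not depend on $T$ or on the schedule. Indeed, Lemma~\ref{lem:amp} uses only the frequencies and $u_1$ to choose its layers, and $u_1'=16\,\ii\,\tau_1^2$ is determined by the same data.

By Lemma~\ref{lem:bias}, the drift in the first layer has sum at least $-\chi'C_1\ge-1/4$ over every interval. Fix $t$, and let $j\le t$ be the last time with $\tilde x_j\ge0$. No clipping at $+1$ occurs between $j$ and $t$, so $\tilde x_t\ge-1/4$. The predicted drift is $O(\omega_0)$, so $x_t\ge-1/2$.

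Hence any policy $\mu$ as in the theorem has a first move with mean $x\ge-1/2$. The min-player can answer with a minimax policy from step $2$ on, and $\sup_{\mu'}V_1^{\mu',\nu}\ge V_1^\star$ for every $\nu$. Therefore
\[
\gap(\mu,\nu)\ge\frac{\chi'c_1\omega_0(1+x)}{2\eta}\ge\frac{\chi'c_1\omega_0}{4\eta}=\eps .\qquad\qed
\]

\subsection{Proofs for Section~\ref{sec:examples}}\label{app:examples}

\paragraph{Example~\ref{ex:pg}}
By the policy gradient theorem, the gradient with respect to $\mu_h(\cdot|s)$ is $\Pr(s_h=s)\,[Q_h^{\mu,\nu}\nu_h](s,\cdot)$, and similarly for $\nu$. Under mirrored policies, the two states have the same probability of staying where they are. A uniform initial distribution therefore stays exactly uniform at every step. By induction on $t$, all actual and trial policies are mirrored, and the run with step size $2\eta$ coincides with eager Algorithm~\ref{alg} with step size $\eta$. The gap is at least $\eps$ from state $+$, and by symmetry also from state $-$.

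\paragraph{Example~\ref{ex:gae}}
Take the construction with $\chi=\lambda$ and $\beta=1$, and replace each $\kappa_h$ by $\kappa_h/\lambda$. The transitions remain valid, and $V^\star$ and $Q^\star$ do not change. In the new game, the $\lambda$-return gives the payoff $f_h+\lambda(\kappa_h/\lambda)w_{h+1,t}$. The iterates are therefore those of eager Algorithm~\ref{alg} in the original game, and the last step of the proof above applies unchanged.

\section{Proof of Theorem~\ref{thm:eager}}\label{app:eager}

In this section and the next, constants are absolute. Fix $(h,s)$ and drop it from the notation. Let $F_t(\mu,\nu)=\eta(-Q_t\nu,Q_t^\top\mu)$, so that $g_t=F_tz_t$. The map $F_t$ is linear and skew-symmetric, and its operator norm is at most $\eta AH\le1/4$. For $z\in\cZ$,
\begin{equation}\label{eq:Fdiff}
\|(F_t-F_{t-1})z\|\le\sqrt{2A}\,\eta\,\|Q_t-Q_{t-1}\|_\infty .
\end{equation}
From now on we write $p_t=z_t-\tilde z_t$ and $q_t=\tilde z_{t+1}-z_t$.

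\begin{lemma}[OGDA in a slowly changing matrix game]\label{lem:slow}
Let $\sigma\in(0,1]$ and $t_0\ge2$. Suppose $\sqrt{2A}\,\eta\|Q_t-Q_{t-1}\|_\infty\le\sigma^3$ for all $t\ge t_0$. There is a constant $C_2\ge1$ such that, for all $t\ge t_0+\sigma^{-2}$,
\[
\eta\Big(\max_\mu\mu^\top Q_t\nu_t-\min_\nu\mu_t^\top Q_t\nu\Big)\le C_2\sigma,\qquad\eta\,|W_{t+1}-W_t|\le C_2\sigma^2 .
\]
\end{lemma}

\begin{proof}
\textbf{A dissipation inequality.}
Let $\Delta_t=\tilde z_t-\tilde z_{t-1}$. By the two projections, the vectors
\[
n_t=-\Delta_t-F_{t-1}z_{t-1},\qquad n_t'=-p_t-F_{t-1}z_{t-1}
\]
lie in the outer normal cones of $\cZ$ at $\tilde z_t$ and at $z_t$, respectively. Following~\cite{coz22,gtg22}, define
\[
D_t=F_{t-1}(\tilde z_t-z_{t-1}),\qquad R_t=F_{t-1}\tilde z_t+n_t=D_t-\Delta_t,\qquad v_t^2=\|R_t\|^2+\|D_t\|^2 .
\]
Note that $v_t\le\|\Delta_t\|+2\|D_t\|\le3$.

Fix $t\ge t_0$ and write $p=p_t$, $q=q_t$. Let $e=(F_t-F_{t-1})\tilde z_t$, so $\|e\|\le\sigma^3$. Put $R=R_t+e$ and $D=D_t+e$. Then
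\[
F_t\tilde z_t+n_t=R,\qquad F_t\tilde z_t+n_t'=D-p .
\]
Skew-symmetry and $\ip{n_{t+1}}{p+q}\ge0$ give $\ip{R_{t+1}}{p+q}\ge\ip{F_t\tilde z_t}{p+q}$. The three products $\ip{n_t}{p+q}$, $\ip{n_t}{p}$ and $\ip{n_t'}{q}$ are non-positive. Hence $\ip{R_{t+1}}{p+q}$ is at least $\ip R{p+q}$, and also at least $\ip Rp+\ip{D-p}q$.

Since $D_{t+1}=R_{t+1}+p+q$, we have $2\ip{R_{t+1}}{p+q}=\|D_{t+1}\|^2-\|R_{t+1}\|^2-\|p+q\|^2$. The two lower bounds become
\begin{align*}
\|R_{t+1}\|^2&\le\|D_{t+1}\|^2+\|R\|^2-\|R+p+q\|^2,\\
\|R_{t+1}\|^2&\le\|D_{t+1}\|^2+\|R\|^2+\|D\|^2-\|R+p\|^2-\|D+q\|^2 .
\end{align*}
Let $E=\|R+p+q\|^2+\|R+p\|^2\ge\|q\|^2/2$. Then $\|D_{t+1}\|^2=\|F_tq\|^2\le E/8$. Averaging the two inequalities gives
\begin{equation}\label{eq:diss}
v_{t+1}^2\le(v_t+\sqrt2\sigma^3)^2-\mathcal E_t,\qquad\mathcal E_t:=\tfrac14\big(E+2\|D\|^2\big).
\end{equation}
Because $\Delta_{t+1}-\Delta_t=(R+p+q)-D$, we also have
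\begin{equation}\label{eq:turn}
\|\Delta_{t+1}-\Delta_t\|^2\le6\mathcal E_t,\qquad\|D_{t+1}\|^2\le\mathcal E_t/2 .
\end{equation}

\textbf{The speed is $O(\sigma)$.}
Fix $t\ge t_0+\sigma^{-2}$ and let $L=\lfloor\sigma^{-2}\rfloor\ge\sigma^{-2}/2$. Suppose, for a contradiction, that $v_j>500\sigma$ for all $j\in[t-L,t]$. For such a $j$, put $v=v_j$ and $\ell=\lceil8/v\rceil$. Then $8\le\ell v\le11$ and $\ell\le L/2$.

Assume $j+\ell\le t$, and let $\Sigma=\sum_{i=j}^{j+\ell-1}\mathcal E_i$. By~\eqref{eq:diss}, $v_i\le2v$ throughout this block, and so
\[
v_{j+\ell}^2\le v^2-\Sigma+8\ell v\sigma^3\le v^2-\Sigma+88\sigma^3 .
\]
The vectors $\Delta_{j+1},\dots,\Delta_{j+\ell}$ have a sum of norm at most $2$. By~\eqref{eq:turn} and Cauchy--Schwarz, any two of them are within $\sqrt{6\ell\Sigma}$ of each other. Therefore
\[
v_{j+\ell}\le\|\Delta_{j+\ell}\|+2\|D_{j+\ell}\|\le\frac2\ell+\sqrt{6\ell\Sigma}+\sqrt{2\Sigma}\le\frac v4+4\sqrt{\ell\Sigma}.
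\]
So either $v_{j+\ell}\le v/2$ or $\Sigma\ge v^2/(256\ell)$. Also $88\sigma^3\le v^2/(512\ell)$, because $v>500\sigma$. In both cases $v_{j+\ell}^2\le v^2(1-1/(512\ell))$, and hence
\[
v_{j+\ell}^{-2}\ge v_j^{-2}+\frac{\ell}{512\cdot121}.
\]
Consecutive blocks starting at $t-L$ cover at least $L/2$ iterations. At the end of the last one, the speed is at most $\sqrt{4\cdot512\cdot121}\,\sigma<500\sigma$, a contradiction. Thus some $j\in[t-L,t]$ has $v_j\le500\sigma$, and~\eqref{eq:diss} gives $v_t\le502\sigma$.

\textbf{Consequences.}
For $t\ge t_0+\sigma^{-2}$, \eqref{eq:diss} now gives $\mathcal E_t=O(\sigma^2)$. So $p_t$ and $q_t$ are $O(\sigma)$, and
\begin{equation}\label{eq:normal}
F_tz_t+n_t'=F_tp_t+D-p_t=O(\sigma),\qquad F_tz_t+n_{t+1}'=-p_{t+1}=O(\sigma).
\end{equation}
The first quantity in the lemma is $\max_{z\in\cZ}\ip{F_tz_t}{z_t-z}\le2\|F_tz_t+n'_t\|=O(\sigma)$.

Let $(\delta\mu,\delta\nu)=z_{t+1}-z_t=q_t+p_{t+1}=O(\sigma)$. Since $\cZ$ is a product, the $\mu$-blocks of the normal vectors satisfy $\ip{(n_t')_\mu}{\delta\mu}\le0\le\ip{(n_{t+1}')_\mu}{\delta\mu}$. By~\eqref{eq:normal}, both products equal $\eta\,\delta\mu^\top Q_t\nu_t+O(\sigma^2)$. Hence $\eta\,\delta\mu^\top Q_t\nu_t=O(\sigma^2)$. In the same way $\eta\,\mu_t^\top Q_t\,\delta\nu=O(\sigma^2)$. Finally,
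\[
W_{t+1}-W_t=\mu_{t+1}^\top(Q_{t+1}-Q_t)\nu_{t+1}+\delta\mu^\top Q_t\nu_t+\mu_t^\top Q_t\,\delta\nu+\delta\mu^\top Q_t\,\delta\nu,
\]
and each term is $O(\sigma^2/\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eager}]
Define
\[
\Lambda=C_2\sqrt{2A},\qquad\theta=\frac{\eta\eps}{2C_2H\Lambda},\qquad\sigma_h=\Lambda\,\theta^{(3/2)^{h-1}}\le1 .
\]
Then $\sigma_{h-1}^3=\Lambda\sigma_h^2$. Since $Q_H^t=r_H$, the hypothesis of Lemma~\ref{lem:slow} holds at every state of layer $H$ with $\sigma=\sigma_H$ and $t_0=2$.

Eager updates give $Q_{h-1}^{t+1}-Q_{h-1}^t=\mathbb P_{h-1}(W_h^{t+1}-W_h^t)$. So if the hypothesis holds in layer $h$ with $\sigma_h$ from time $t_0$, it holds in layer $h-1$ with $\sigma_{h-1}$ from time $t_0+\lceil\sigma_h^{-2}\rceil+1$. The conclusions of the lemma therefore hold in all layers once $t\ge5H\,\theta^{-2(3/2)^{H-1}}$.

With eager updates, $Q_h^t=Q_h^{\mu^t,\nu^t}$. By the performance difference identity, each player's gain from deviating is at most the sum over $h$ of the largest duality gap of $z_h^t(s)$ in $Q_h^t(s,\cdot,\cdot)$. Thus
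\[
\gap(\mu^t,\nu^t)\le2\sum_{h=1}^H\frac{C_2\sigma_h}\eta\le\frac{2C_2H\Lambda\theta}\eta=\eps .
\]
The factor $5H\le5^{2(3/2)^{H-1}}$ is absorbed into $C$.
\end{proof}

\section{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}

Let $\delta_h^t=\|Q_h^t-Q_h^\star\|_\infty$. Let $\reg_h^t$ be the maximum, over states, of the weighted regret
\[
\max_\mu\sum_{j\le t}\beta_t^j\,\ip{\mu-\mu_h^j}{Q_h^j\nu_h^j}
\]
and of its analogue for the min-player. We treat $\delta_h$, $\reg_h$ and $\boldsymbol\beta=(\beta_t)$ as sequences in $t$. We use two inequalities from~\cite[Lemmas C.1 and C.2 and the proof of Theorem 2]{zhang22}, which hold for any policy update:
\begin{equation}\label{eq:source}
\delta_h\le\Av\delta_{h+1}+\reg_{h+1},\qquad\gap(\hat\mu^T,\hat\nu^T)\le4\sum_{h=1}^H\big(\reg_h^T+(\Av\delta_h)_T\big).
\end{equation}

\paragraph{Bounding the regret}
Fix $(h,s)$. The standard inequality for optimistic projected steps~\cite{rs13} states that, for every $z\in\cZ$,
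\begin{equation}\label{eq:omd}
\ip{g_t}{z_t-z}\le\tfrac12\|\tilde z_t-z\|^2-\tfrac12\|\tilde z_{t+1}-z\|^2+U_t-\tfrac14N_t,
\end{equation}
where $U_t=\|g_t-g_{t-1}\|^2$ and $N_t=\|p_t\|^2+\|q_t\|^2$. It also holds for each player's block separately.

Let $L=\eta AH$, so that $48L^2\le1/H$. We have $z_t-z_{t-1}=p_t+q_{t-1}$ and $\|Q_t-Q_{t-1}\|_\infty\le H\beta_t$. By~\eqref{eq:Fdiff},
\[
U_t\le3L^2\big(\|p_t\|^2+\|q_{t-1}\|^2+2\beta_t^2\big).
\]
This also holds for $t=1$, with $q_0=0$. Lemma~\ref{lem:avg}(b) then gives $\Av U\le3L^2\Av N+C\Av\boldsymbol\beta$.

As in~\cite{yang23}, take $z$ in~\eqref{eq:omd} to be an equilibrium of $Q_h^\star(s,\cdot,\cdot)$. The left side is then at least $-2\eta\delta_h^t$. Averaging, and using Lemma~\ref{lem:avg}(b) and $3L^2\le1/8$, we obtain $\Av N\le C\Av\boldsymbol\beta+16\eta\Av\delta_h$. Averaging the one-player form of~\eqref{eq:omd} now yields
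\[
\reg_h\le\frac C\eta\Av\boldsymbol\beta+48L^2\Av\delta_h\le\frac C\eta\Av\boldsymbol\beta+\frac1H\Av\delta_h .
\]

\paragraph{Bounding the gap}
Since $\delta_H=0$ and $(1+1/H)^H\le\ee$, the inequalities~\eqref{eq:source} give
\[
\delta_h\le\frac C\eta\sum_{j=1}^{H-h}\Av^j\boldsymbol\beta,\qquad\gap(\hat\mu^T,\hat\nu^T)\le\frac{CH}\eta\sum_{j=1}^H(\Av^j\boldsymbol\beta)_T .
\]
Consider the Markov chain with $I_0=T$ that moves from $t$ to $l$ with probability $\beta_t^l$. Then $(\Av^j\boldsymbol\beta)_T=\mathbb E\,\beta_{I_j}$. By Lemma~\ref{lem:avg}(a), each jump has length at least $T/(2H)$ with probability at most $\ee^{-\beta_TT/(2H)}$. If none of the first $H$ jumps is that long, then $I_j>T/2$ for all $j\le H$. Hence $(\Av^j\boldsymbol\beta)_T\le\beta_{\lceil T/2\rceil}+H\ee^{-\beta_TT/(2H)}$, which proves the theorem. \qed

\end{document}
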